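\documentclass[10pt,final,conference,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\title{A Halving Method for Proving the Xu-Wang-Sun Sequence of Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
In 2008, Xu, Wang and Sun stated an infinite sequence of 4-variable non-Shannon-type information inequalities.
Later, Dougherty, Freiling and Zeger, and then Csirmaz, proved stronger inequalities.
This work gives a short self-contained proof of the whole sequence, for discrete random variables of finite entropy.
The proof rests on one observation: a conditionally independent sample halves, on average, a certain gap in mutual information.
The same observation proves a sequence of 6-variable inequalities proposed by Csirmaz in 2026.
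\end{abstract}

\section{Introduction}
\label{sec_intr}

Let $\xi=(\xi_1,\xi_2,\xi_3,\xi_4)$ be a random vector, whose components we write as $A,B,C,D$.
All random variables in this work are discrete and have finite entropy.
Juxtaposition denotes a tuple, so that $H(AB)$ is the entropy of $(A,B)$.
The entropy function of $\xi$ is a polymatroid, that is, a nondecreasing submodular set function vanishing on the empty set.
A linear inequality which holds for all entropy functions is an information inequality.
It is of Shannon type if it holds for all polymatroids, and of non-Shannon type otherwise.

Zhang and Yeung \cite{ZY98} discovered the first unconditional inequality of non-Shannon type.
It was extended to five variables in \cite{MMRV02}, and Mat\'{u}\v{s} \cite{Mat07} obtained infinite sequences in four and five variables.
By computing projections of polyhedral cones, Xu, Wang and Sun found several individual inequalities and were led to a further infinite sequence \cite[(3)]{XWS08}, whose coefficients grow like $(2+\sqrt2)^s$.
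They indicate that it follows by induction, but do not write out the proof.
This sequence is our subject.
We do not treat the individual computer-generated inequalities of \cite[Section V-A]{XWS08}.

Dougherty, Freiling and Zeger \cite[Sections IX and X]{DFZ11} derived a stronger sequence from rules which turn known inequalities into new ones.
Csirmaz \cite[Section V]{Csi14} proved it directly, as part of the larger family of book inequalities, and his proof is the closest to ours.
It takes many conditionally independent copies of $CD$ over $AB$ and establishes three preliminary claims on their joint entropies.
It then adds up a list of entropy relations to obtain a recursion in two indices, and sums this recursion with binomial weights.
Five-variable versions appear in \cite{CC25}.
A consequence for the stability of the Ingleton inequality is proved in \cite{MR25} with tropical probability spaces, and in \cite[Theorem 10]{Csi26} with the Ahlswede-K\"{o}rner lemma and a sum weighted by powers of two.

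The arguments in \cite{Csi14,Csi26} follow $I(A;B|Z)$ as copies are appended to an auxiliary variable $Z$.
This work follows $I(AB;Z)$ instead.
The pair $AB$ then acts as a single variable, and the key step reduces to one use of subadditivity and one of data processing.
The induction is the average of two inequalities, and no step involves more than five variables or a large entropy identity.

Several ingredients are borrowed.
Conditionally independent copies are due to \cite{ZY98}, and induction on a statement with a free fifth variable to \cite{Mat07}.
Our auxiliary variables and the bound (\ref{eq:cost}) on their cost are essentially those of \cite{Csi14,Csi26}.
Shrinking a gap by a fixed factor at each step is the pattern of the classical analysis of greedy submodular maximization \cite{NWF78}.

\section{Auxiliary Variable and Its Gap}
\label{sec_aux}

In this section, we attach two numbers to an auxiliary variable and relate them.

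Fix the distribution of $(A,B,C,D)$.
Put $X=AB$ and
\[K=H(CD)-H(C|X)-H(D|X),\]
\[L=K-I(A;B).\]

\begin{defi}
An auxiliary variable is any random variable $Z$ jointly distributed with $X$.
Its gap and its cost are
\begin{align*}
G(Z)&=K-I(X;Z),\\
\delta(Z)&=I(A;Z|B)+I(B;Z|A)\\
&=H(Z|A)+H(Z|B)-2H(Z|X).
\end{align*}
\end{defi}

The gap may have either sign.
We write $\Delta=\delta(C)+\delta(D)$.

Expanding $I(A;BZ)$ in two ways gives
\[I(A;Z)+I(A;B|Z)=I(A;B)+I(A;Z|B).\]
Adding $I(B;Z|A)$ to both sides, we get $I(X;Z)+I(A;B|Z)=I(A;B)+\delta(Z)$.
In other words,
\begin{equation}
\label{eq:base}
G(Z)+\delta(Z)=L+I(A;B|Z).
\end{equation}

The gap and the cost depend on $Z$ only through the distribution of $(X,Z)$.
Hence neither changes if we join $Z$ to the given variables by the rule
\begin{equation}
\label{eq:copy}
\Pr(x,c,d,z)=\Pr(x,c,d)\Pr(z|x),
\end{equation}
under which $Z\rightarrow X\rightarrow CD$ is a Markov chain.
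This is the copy construction of \cite{ZY98}.
For example, it replaces $Z=C$ by a conditionally independent copy of $C$ over $X$.
The pairs $ZC$ and $ZD$ formed under (\ref{eq:copy}) are again auxiliary variables.

\section{Halving Method}
\label{sec_half}

In this section, we compare $Z$ with $ZC$ and $ZD$, then iterate the comparison.

\subsection{One Step}

\begin{lem}
\label{lem_half}
If $Z\rightarrow X\rightarrow CD$ is a Markov chain, then
\begin{gather}
\delta(ZW)\leq\delta(Z)+\delta(W)\quad\textrm{for }W=C,D,\label{eq:cost}\\
G(ZC)+G(ZD)\leq G(Z).\label{eq:half}
\end{gather}
\end{lem}

\begin{IEEEproof}
The entropies $H(\cdot|A)$ and $H(\cdot|B)$ are subadditive, while $H(ZW|X)=H(Z|X)+H(W|X)$.
This gives (\ref{eq:cost}).
Next, using in turn the Markov property, subadditivity and data processing,
\begin{align*}
&I(X;C|Z)+I(X;D|Z)\\
&\quad=H(C|Z)+H(D|Z)-H(C|X)-H(D|X)\\
&\quad\geq H(CD|Z)-H(C|X)-H(D|X)\\
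&\quad=K-I(CD;Z)\;\geq\;G(Z).
\end{align*}
By the chain rule, the first line equals $2G(Z)-G(ZC)-G(ZD)$.
This gives (\ref{eq:half}).
\end{IEEEproof}

\subsection{Iteration}

On average over $W=C,D$, appending $W$ thus leaves at most half of the gap and adds at most $\Delta/2$ to the cost.
This suggests the quantity
\[\Phi_k(Z)=2^{-k}G(Z)+\delta(Z)+\frac{k}{2}\Delta.\]

\begin{pro}
\label{pro_iter}
$\Phi_k(Z)\geq L$ for every integer $k\geq0$ and every auxiliary variable $Z$.
\end{pro}

\begin{IEEEproof}
For $k=0$, this follows from (\ref{eq:base}).
Suppose that it holds for $k$ and all auxiliary variables.
Given $Z$, we may assume (\ref{eq:copy}).
Then Lemma~\ref{lem_half} yields
\[\Phi_{k+1}(Z)\geq\frac{\Phi_k(ZC)+\Phi_k(ZD)}{2}\geq L,\]
which completes the induction.
\end{IEEEproof}

\section{The Sequence of $4$-variable Non-Shannon-Type Information Inequalities}
\label{sec_res}

In this section, we read off the sequence from the case $Z=C$ of Proposition~\ref{pro_iter}.

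For a positive integer $s$, let $S_\pm=(2\pm\sqrt2)^s$ and
\[u=\frac{S_++S_-}{4},\qquad v=\frac{\sqrt2-1}{4}S_+-\frac{\sqrt2+1}{4}S_-.\]
Since $u+v=\frac{\sqrt2}{4}(S_+-S_-)$, the following inequality is \cite[(3)]{XWS08}, coefficient for coefficient.

\begin{thm}
\label{thm_main}
For every integer $s\geq1$ and all discrete random variables $A,B,C,D$ of finite entropy,
\begin{align}
&(2^{s-1}-u-v)\left[H(A)+H(B)\right]-H(C)\nonumber\\
&+(1-3\cdot2^{s-1}+2u+2v)H(AB)\nonumber\\
&+u\left[H(AC)+H(BC)\right]+v\left[H(AD)+H(BD)\right]\nonumber\\
&+(1-2^{s-1})H(CD)+(2^{s-1}-2u)H(ABC)\nonumber\\
&-(1-2^{s-1}+2v)H(ABD)\geq0.\label{eq:xws}
\end{align}
For every $s\geq2$, this inequality is of non-Shannon type.
\end{thm}

\begin{IEEEproof}
Let $k=s-1$.
In joint entropies, the definitions read
\begin{align*}
G(C)&=H(AB)+H(CD)-H(C)-H(ABD),\\
L&=3H(AB)+H(CD)-H(A)-H(B)\\
&\quad-H(ABC)-H(ABD),\\
\delta(Z)&=2H(AB)+H(AZ)+H(BZ)\\
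&\quad-H(A)-H(B)-2H(ABZ).
\end{align*}
Collecting the terms with factors $1$, $2^k$, $u$ and $v$, we see that (\ref{eq:xws}) is
\begin{equation}
\label{eq:short}
G(C)-2^kL+u\,\delta(C)+v\,\delta(D)\geq0.
\end{equation}
Proposition~\ref{pro_iter} gives $2^k(\Phi_k(C)-L)\geq0$.
This is (\ref{eq:short}) with $2^k+k2^{k-1}$ in place of $u$ and $k2^{k-1}$ in place of $v$.
As costs are nonnegative, it remains to compare these coefficients.

Write $(2\pm\sqrt2)^k=\alpha\pm\beta\sqrt2$ with integers $\alpha,\beta$.
By the binomial theorem, $\alpha\geq2^k$ and $\beta\geq k2^{k-1}$.
Moreover, $S_\pm=2(\alpha+\beta)\pm(\alpha+2\beta)\sqrt2$, so $u=\alpha+\beta$ and $v=\beta$.
This proves (\ref{eq:xws}).

For the last assertion, we use the polymatroid of \cite{ZY98}.
It takes the value $2$ on singletons, $3$ on pairs other than $CD$, and $4$ on all other nonempty sets.
Adding an element to a set of size $0,1,2,3$ raises the value by a number in $\{2\},\{1,2\},\{0,1\},\{0\}$, respectively, so the function is indeed nondecreasing and submodular.
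It gives $G(C)=L=1$ and $\delta(C)=\delta(D)=0$.
The left side of (\ref{eq:short}) is then $1-2^{s-1}$, which is negative for $s\geq2$.
\end{IEEEproof}

For $s=1,2,3$ we have $(u,v)=(1,0),(3,1),(10,4)$.
These cases are $I(A;B|C)\geq0$, the Zhang-Yeung inequality, and inequality (2) of \cite{XWS08}.

\section{Discussion and Future Work}
\label{sec_dis}

The proof of Theorem~\ref{thm_main} is complete.
We now relate it to the earlier results and record two further uses of the method.

Let $J=I(A;B|C)+I(A;B|D)+I(C;D)-I(A;B)$ be the Ingleton expression.
Since $G(C)+G(D)=K-I(C;D)$, adding (\ref{eq:base}) for $Z=C$ and $Z=D$ gives $L=\Delta-J$.
By (\ref{eq:base}) again, Proposition~\ref{pro_iter} becomes
\begin{align}
&(2^k-1)\left[J+\delta(Z)\right]+I(A;B|Z)\nonumber\\
&\qquad+\left[(k-2)2^{k-1}+1\right]\Delta\geq0.\label{eq:five}
\end{align}
For $k=1$, this is the inequality of \cite{MMRV02}.
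For $Z=C$, it gives the stronger sequence of \cite[Theorem 10]{DFZ11} and \cite{Csi14}, so the shorter proof loses nothing on that sequence.
For general $Z$, see \cite{CC25}.
We claim no novelty for (\ref{eq:five}) itself.
Likewise, Lemma~\ref{lem_half} and (\ref{eq:base}) imply, under (\ref{eq:copy}),
\[J+\delta(Z)+I(A;B|Z)\geq I(A;B|ZC)+I(A;B|ZD).\]
When $Z$ is a tuple of copies, this recovers the first recursion of \cite[Lemma 14]{Csi14}, apart from a nonnegative term which is later discarded there.

The next inequality was proposed in \cite[(4)]{Csi26}, where it was checked numerically for $k\leq9$ and its proof was left open.

\begin{pro}
\label{pro_six}
Let $A,B,C,D,E,F$ be discrete random variables of finite entropy, and let $J'$ be the expression $J$ with $E,F$ in place of $C,D$.
For every integer $k\geq0$,
\begin{align*}
&(2^k-1)\left[J+J'+\delta(C)-\delta(D)\right]+I(A;B|C)\\
&\qquad+k(2^k-1)\delta(C)+k2^k\delta(D)\geq0.
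\end{align*}
\end{pro}

\begin{IEEEproof}
The case $k=1$ of (\ref{eq:five}), applied to $(A,B,E,F)$, says that $I(A;B|Z)\geq-J'-\delta(Z)$.
By (\ref{eq:base}), every auxiliary variable therefore satisfies both
\begin{equation}
\label{eq:two}
G(Z)\geq L-\delta(Z),\quad G(Z)\geq L-J'-2\delta(Z).
\end{equation}
Start from the auxiliary variable $C$.
In each of $k$ rounds, replace every current variable $Z$ by $ZC$ and $ZD$, formed under (\ref{eq:copy}).
This produces a variable $Z_w$ for each word $w\in\{C,D\}^k$.
By Lemma~\ref{lem_half}, $\sum_wG(Z_w)\leq G(C)$ and $\delta(Z_w)\leq d_w$, where $d_w=\delta(C)+\sum_{i=1}^k\delta(w_i)$.
Note that $\sum_wd_w=2^k\delta(C)+k2^{k-1}\Delta$.

Use the first bound of (\ref{eq:two}) for the word $C\cdots C$, which has $d_w=(k+1)\delta(C)$, and the second bound for all other words.
We obtain
\begin{align*}
G(C)\geq{}&2^kL-(2^k-1)J'\\
&-(2^{k+1}-k-1)\delta(C)-k2^k\Delta.
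\end{align*}
Substituting $G(C)=L+I(A;B|C)-\delta(C)$ and $L=\Delta-J$ gives the claim.
\end{IEEEproof}

The method also applies with $m\geq2$ variables $C_1,\ldots,C_m$ in place of $C,D$.
Put $K=H(C_1\cdots C_m)-\sum_iH(C_i|X)$, and define $G$ and $L$ from $K$ as before.
The computation in Lemma~\ref{lem_half} now gives $\sum_iG(ZC_i)\leq(m-1)G(Z)$.
Averaging over $i$ in the induction yields
\[\left(1-\frac1m\right)^kG(Z)+\delta(Z)+\frac km\sum_{i=1}^m\delta(C_i)\geq L\]
for every integer $k\geq0$ and every auxiliary variable $Z$.

All copies in this work are taken over the same pair $AB$.
The individual inequalities of \cite[Section V-A]{XWS08}, and many of those in \cite{DFZ11}, come from copies over sets which change from step to step.
We do not know whether a similar gap leads to short proofs of these.

\end{document}
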